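# Rotating Constraint Sets in Adaptive Image Denoising: A Sharp Criterion for Uniqueness under Weak Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study total variation denoising of periodic images in dimension $d\ge2$. The dual constraint set is a rotated copy of a centrally symmetric convex body $K$, and the rotation depends on the solution. We prove that sufficiently weak, spatially smooth adaptivity gives a unique solution for every bounded image if and only if the boundary of $K$ is of class $C^{2,1}$ and has positive curvature. For every other body there is one bounded image on which suitable steering laws of arbitrarily small strength have two solutions. For rectangles steered by the structure tensor, the law need not be chosen: for all parameters and every positive $C^2$ edge indicator, we construct a bounded image with two solutions. An example on a $3\times3$ grid shows that weak adaptivity does not ensure uniqueness in the discrete setting either.

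**Keywords** Quasi-variational inequalities · anisotropic total variation · solution-dependent adaptivity · non-uniqueness · convex bodies

## 1 Introduction

Total variation denoising [16] corrects an image by the divergence of a vector field with values in a ball. Edges and corners are restored better when the ball is replaced by a shape aligned with the local geometry [8, 18]. Lenzen, Becker, Lellmann, Petra and Schnörr [11] proposed to read this alignment from the unknown solution. This leads to a quasi-variational inequality (QVI), which they worked out for rectangles, parallelograms and ellipsoids.

Such a model defines a filter only if its solution is unique. Without adaptivity the problem is strongly convex, so one expects uniqueness to survive when the constraint sets react weakly enough to the solution. We show that this depends on the shape being rotated, and we determine the shapes for which it is true.

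- Weak adaptivity gives uniqueness for every bounded image exactly when the shape has a $C^{2,1}$ boundary of positive curvature (Theorem 1). Rounding the corners of a rectangle does not suffice. Neither does positive curvature that is merely Hölder continuous.
- The rectangle model of [11], with its own steering by the structure tensor, has two solutions for some bounded image, however small its positive $C^2$ edge indicator is (Theorem 2).
- On a $3\times3$ grid, rotating squares can produce a continuum of solutions at arbitrarily small variation rates (Proposition 3).

The main work is the necessity of the curvature condition. We stack many thin layers, bounded alternately by straight lines and by curves made of arcs of the shape. A rotation changes the costs of the two kinds of boundary by different amounts. The layers amplify this difference and carry it to a macroscopic scale. As a result, one Fourier coefficient of the denoised image measures how fast the area of a small cap of the shape changes under rotation.

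Theorems 1 and 2 concern the continuous, periodic setting. The examples oscillate on fine scales, and their solutions are close to each other. We make no claim about typical images.

Section 2 states the problem and reviews earlier work. Section 3 proves the characterization, and Section 4 treats specific models. The estimate behind the sufficiency part is proved in the appendix.

## 2 Problem

### 2.1 Fixed Constraint Sets

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\Omega=\mathbb T^d$ with $d\ge2$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. Matrices carry the operator norm.

Let $x\mapsto\mathcal D(x)$ be a continuous field of convex bodies, symmetric about $0$. A vector field $p$ is *admissible* if $p(x)\in\mathcal D(x)$ a.e. and $\operatorname{div}p\in L^2$. The divergences of admissible fields form a closed convex set $\mathcal C\subset L^2$. Its support function $\sigma_{\mathcal C}$ is an anisotropic total variation. The minimizer of $\frac12\|u-f\|^2+\sigma_{\mathcal C}(u)$ is $u=S_{\mathcal D}f:=f-\Pi_{\mathcal C}f$. It is characterized by the existence of an admissible $p$ with

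$$u=f+\operatorname{div}p,\qquad \langle u,\operatorname{div}q-\operatorname{div}p\rangle\ge0\quad\text{for all admissible }q.\tag{1}$$

We use the following standard facts. The map $S_{\mathcal D}$ is nonexpansive in $L^2$ and preserves the mean. Both $\|u\|$ and $\|f-u\|$ are at most $\|f\|$. The comparison principle holds: $f\le f'$ implies $S_{\mathcal D}f\le S_{\mathcal D}f'$.

Suppose that $\mathcal D\subset(1+e)\mathcal D'$ and $\mathcal D'\subset(1+e)\mathcal D$. Testing each problem with the optimal field of the other, divided by $1+e$, and adding gives

$$\|S_{\mathcal D}f-S_{\mathcal D'}f\|^2\le 2e\|f\|^2.\tag{2}$$

This is the usual Hölder estimate for projections, cf. [2]. We verify solutions by the classical method of calibration, cf. [3, 4].

**Lemma 1** *Let $d=2$, and let $u$ be piecewise constant with jumps on finitely many disjoint periodic Lipschitz graphs. Let $\nu$ be the normal pointing towards the larger value. Suppose that $p$ is admissible, is continuous near each graph up to either side, and satisfies $p\cdot\nu=\max_{z\in\mathcal D}z\cdot\nu$ a.e. on the graphs. Then $u=S_{\mathcal D}(u-\operatorname{div}p)$.*

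*Proof* For smooth $q$, and for $q=p$, the Gauss–Green formula gives $-\langle u,\operatorname{div}q\rangle=\int|[u]|\,q\cdot\nu\,d\mathcal H^1$, where $[u]$ is the jump. Mollifications of an admissible field lie within $o(1)$ of $\mathcal D(x)$, uniformly in $x$. Hence (1) holds. ∎

### 2.2 Solution-Dependent Adaptivity

Fix a convex body $K=-K\subset\mathbb R^d$ with support function $h$, inradius $r_->0$ and circumradius $r_+$. For a matrix field $R$, we write $S_R$ for the solution map with $\mathcal D(x)=R(x)K$.

**Definition 1** A *steering law* with bound $B\ge1$ and rate $\eta>0$ is a map $\mathcal R:L^2(\Omega)\to C^2(\Omega;SO(d))$ such that

$$\|\mathcal R(u)\|_{C^2}\le B,\qquad\|\mathcal R(u)-\mathcal R(v)\|_{C^1}\le\eta\|u-v\|\qquad\text{for all }u,v.$$

The QVI is (1) with $\mathcal D=\mathcal R(u)K$, that is,

$$u=S_{\mathcal R(u)}f.\tag{3}$$

The range of $\mathcal R$ is relatively compact in $C^0$. By (2) and Schauder's theorem, (3) has a solution for every $K$. By (2) again, two solutions differ by at most $2\eta\|f\|^2r_+/r_-$. Uniqueness always refers to the image $u$, not to the field $p$.

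### 2.3 Prior Work

- Existence for the discrete problem is derived in [11] from a theorem of Chan and Pang [5]. Uniqueness is approached there through the theorem of Nesterov and Scrimali [14] on strongly monotone QVIs. The resulting threshold for the variation rate shrinks with the image size.
- Lenzen, Lellmann, Becker and Schnörr [13] give a uniqueness result that is independent of the image size. Lenzen and Berger [12] study solution-driven total variation as a fixed point problem.
- For fixed anisotropies, the structure of minimizers is studied in [4, 9] in the smooth case and in [10] for the square.

The uniqueness results above give sufficient conditions. We are not aware of an earlier necessary condition on the shape.

## 3 Uniqueness of Solutions

### 3.1 The Characterization

**Definition 2** $K$ is *regular* if $D^2h$ exists and is locally Lipschitz on $\mathbb R^d\setminus\{0\}$, and $D^2h(\nu)$ is positive definite on $\nu^\perp$ for every $\nu\neq0$.

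Equivalently, $\partial K$ is of class $C^{2,1}$ with positive Gauss curvature. This follows from the Legendre duality between $h^2/2$ and half the squared gauge of $K$, cf. [17, Sect. 2.5].

**Theorem 1** *For a convex body $K=-K\subset\mathbb R^d$, $d\ge2$, the following are equivalent.*

(i) *$K$ is regular.*

(ii) *For every $B\ge1$ there is $C$ such that, for all $f\in L^2$ and all steering laws with bound $B$ and rate $\eta$, the map $u\mapsto S_{\mathcal R(u)}f$ is Lipschitz in $L^2$ with constant $C\eta(1+\|f\|)$.*

(iii) *For every $B\ge1$ and $f\in L^\infty$ there is $\eta>0$ such that (3) has a unique solution for all steering laws with bound $B$ and rate $\eta$.*

*If $K$ is not regular, there is one image $f$, with $\|f\|_\infty\le1+8r_+$, such that for every $\eta>0$ some law of rate $\eta$ gives at least two solutions. This law takes spatially constant values and depends on a single Fourier coefficient of $u$.*

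The proof uses the following two propositions. Put $k(x)=\sin2\pi x_1$.

**Proposition 1** *Let $K$ be regular and $B\ge1$. There is $C$ such that*

$$\|S_Af-S_{\tilde A}f\|\le C(1+\|f\|)\,\|A-\tilde A\|_{C^1}$$

*for all $f\in L^2$ and all invertible matrix fields $A,\tilde A$ whose $C^2$ norms and whose inverses are bounded by $B$.*

**Proposition 2** *Suppose that for every $f$ with $\|f\|_\infty\le1+8r_+$, the function $R\mapsto\langle S_Rf,k\rangle$ is Lipschitz on the group $SO(d)$ of constant rotations. Then $K$ is regular.*

*Proof of Theorem 1* Proposition 1 gives (i)⇒(ii), and the contraction principle gives (ii)⇒(iii).

Let $K$ not be regular. By Proposition 2 there is an $f$ with the stated bound for which $R\mapsto\langle S_Rf,k\rangle$ is not Lipschitz. Given $\eta$, choose $R_0,R_1$ such that the numbers $t_i=\langle S_{R_i}f,k\rangle$ satisfy $\eta(t_1-t_0)>2|R_1-R_0|$. Join $R_0$ to $R_1$ by a geodesic $R(t)$, $t\in[t_0,t_1]$, of length at most $\frac\pi2|R_1-R_0|$, and extend it by constants. The law $\mathcal R(u)=R(\langle u,k\rangle)$ has bound $1$ and rate $\eta$. The distinct images $S_{R_0}f$ and $S_{R_1}f$ both solve (3). ∎

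Proposition 1 is proved in the appendix. In the rest of this section we assume the hypothesis of Proposition 2.

### 3.2 Reduction to a Band

We only use images that depend on $(x,y)=(x_1,x_2)$. Let $Q_R$ be the projection of $RK$ onto this plane. A planar field with values in $Q_R$ lifts measurably to a field with values in $RK$ and the same divergence. Conversely, an admissible field can be averaged over $x_3,\dots,x_d$ and projected. By (1), $S_R$ therefore acts on our images as the planar solution map for $Q_R$.

Let $m_R=\max\{z_2:z\in Q_R\}$, attained at a point $T_R$, and put $M=1+8r_+$. All data in this section equal $M$ for $\frac12<y<\frac34$ and $-M$ for $\frac34<y<1$. We specify them only for $0<y<\frac12$. Define

$$\bar p_R=T_R\quad(0<y<\tfrac12),\qquad\bar p_R=(8|y-\tfrac34|-1)\,T_R\quad(\tfrac12<y<1).$$

If $f$ is, on $0<y<\frac12$, a nondecreasing step function of $y$ with values in $[0,1]$, then Lemma 1 gives

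$$S_Rf=f+\operatorname{div}\bar p_R.\tag{4}$$

For $0<\ell<\frac18$ let $\Sigma=\mathbb T\times(\ell,2\ell)$. Given a function $\varphi$ on $\Sigma$, let $F_\varphi$ equal $0$ below $\Sigma$, $\varphi$ on $\Sigma$, and $1$ above $\Sigma$.

**Lemma 2** *There are $\ell$ and $L$ such that, for all measurable $\varphi:\Sigma\to[\ell,2\ell]$ and all $R,R'\in SO(d)$,*

$$\Big|\int_\Sigma(S_RF_\varphi-S_{R'}F_\varphi)\,k\Big|\le L|R-R'|.\tag{5}$$

*Proof* Call $f$ *ordered* if its values lie in $[0,\ell]$ below $\Sigma$, in $[\ell,2\ell]$ on $\Sigma$, and in $[2\ell,1]$ above $\Sigma$. We claim that, for ordered $f$, the restriction of $S_Rf$ to $\Sigma$ depends only on $f|_\Sigma$, and likewise for the complement of $\Sigma$.

Let $f^-\le f\le f^+$ arise by replacing $f$ below and above $\Sigma$ by the smallest and the largest permitted values. Each $f^\pm$ lies between two step functions that agree with it off $\Sigma$. By comparison and (4), $S_Rf^+-S_Rf^-=f^+-f^-$ off $\Sigma$. The left side is nonnegative everywhere and has the same integral over $\Omega$ as the right side. Hence it vanishes on $\Sigma$. Since $S_Rf^-\le S_Rf\le S_Rf^+$, the first claim follows. The second follows by exchanging the roles of $\Sigma$ and its complement.

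The data with $y/2\le f\le2y$ on $0<y<\frac12$ form a complete metric space $X\subset L^2$. The sets $X_j\subset X$ on which $R\mapsto\langle S_Rf,k\rangle$ is $j$-Lipschitz are closed and cover $X$. By Baire's theorem, some $X_j$ contains a neighbourhood in $X$ of an element $f_*$.

Let $f_\varphi$ equal $\varphi$ on $\Sigma$, equal $y$ on the rest of $0<y<4\ell$, and equal $f_*$ elsewhere. It is ordered. For small $\ell$ it belongs to $X_j$, for every $\varphi$ with values in $[\ell,2\ell]$. For the constant $\varphi=\ell$, the solution is constant on $\Sigma$. The two claims therefore give

$$\int_\Sigma(S_RF_\varphi)\,k=\langle S_Rf_\varphi,k\rangle-\langle S_Rf_\ell,k\rangle,$$

and (5) holds with $L=2j$. ∎

### 3.3 Layered Images

For $0<H\le r_-/2$ consider the cap $\{z\in Q_R:z_2\ge m_R-H\}$. Let $a(R,H)$ be its area and $W(R,H)$ the length of its base. Both are continuous in $R$. The length of a horizontal chord is an even concave function of its height, so

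$$\tfrac12HW\le a\le HW.\tag{6}$$

A shear $(z_1,z_2)\mapsto(z_1-\lambda z_2,z_2)$ with $|\lambda|\le2r_+/r_-$ moves the base to $I\times\{m_R-H\}$, where $I=[-W/2,W/2]$. By symmetry, the sheared body also contains $I\times\{H-m_R\}$. Convexity then forces the whole sheared cap to lie over $I$.

**Lemma 3** *There are $W_0,H_0,C>0$ with the following property. If $H\le H_0$ and $W(R_0,H)<W_0$, then*

$$a(R,H)\ge(1-C|R-R_0|)\,a(R_0,H)$$

*for all $R$ in a neighbourhood of $R_0$, which may depend on $H$.*

*Proof* Take $W_0=\min(\ell/640,r_-)$ and $\varepsilon=10^{-6}$. Let $H_0\le r_-/20$ be small in terms of $\ell$ and $K$. The index $0$ stands for $R_0$, and $W=W(R_0,H)$. Throughout, $R$ is sufficiently close to $R_0$.

*Step 1: coordinates.* Apply the shear belonging to $(R_0,H)$ to all the bodies $Q_R$, and keep the notation. Let the concave function $\psi_R$ describe the upper boundary of $Q_R$. Since $W<2r_-$, the function $\psi_0$ is defined near $I$, and

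$$\{\psi_0\ge m_0-H\}=I,\qquad\psi_0(\pm W/2)=m_0-H.$$

On a small symmetric neighbourhood $I'$ of $I$, the $\psi_R$ are uniformly Lipschitz, converge uniformly to $\psi_0$ as $R\to R_0$, and satisfy $\psi_R\ge m_R-2H$. By symmetry,

$$\{z:z_1\in I',\ 0\le z_2\le\psi_R(z_1)\}\subset Q_R.\tag{7}$$

The function $c\mapsto\psi_0(c+W/2)-\psi_0(c-W/2)$ changes sign strictly at $0$. Hence there are numbers $c_R\to c_0=0$ with $\psi_R(c_R+W/2)=\psi_R(c_R-W/2)$.

*Step 2: curves.* Choose a multiple $N$ of $8$ such that $\Lambda:=2NW\in[\ell/40,\ell/20]$. Choose $\tau\in[8H/\Lambda,16H/\Lambda]$ such that $\ell/\tau$ is an integer. Let $s_0$ maximize $\psi_0$.

Define $b:\mathbb T\to I$ with $|b'|=\Lambda$ as follows. On each interval $[j/N,(j+1)/N]$, it runs from $s_0$ to one endpoint of $I$, then to the other, and back to $s_0$. It visits the left endpoint first if $x<\frac12$, and the right endpoint first if $x>\frac12$. The values of $b$ are uniformly distributed on $I$. Put

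$$\gamma_R(x)=\frac\tau2+\int_0^x\psi_R'(b+c_R),\qquad P_R(x)=\big(b+c_R,\ \psi_R(b+c_R)\big).$$

By the choice of $c_R$, the function $\gamma_R$ is periodic. For a.e. $x$, the point $P_R(x)$ maximizes $z\cdot(-\gamma_R'(x),1)$ over $Q_R$. On each linear piece of $b$, the increments of $\gamma_R$ are $\pm\Lambda^{-1}$ times those of $\psi_R(b+c_R)$. Thus $\gamma_R\to\gamma_0$ uniformly.

On each interval $[j/N,(j+1)/N]\subset[0,\frac12]$, the function $\gamma_0-\tau/2$ rises from $0$ to $2H/\Lambda$ and falls back to $0$. Its derivative is symmetric about the midpoint of the rise, and about that of the fall. Its mean over the interval is therefore $H/\Lambda$. On $[\frac12,1]$ the signs are reversed.

Consequently $\gamma_0$ has mean $\tau/2$ and values in $[\tau/4,3\tau/4]$, and $(\gamma_0-\tau/2)k\ge0$. Integrating only over $[\frac18,\frac38]\cup[\frac58,\frac78]$ gives

$$\int_0^1(2\gamma_0-\tau)\,k\,dx\ge\frac{H}{\sqrt2\,\Lambda}\ge\frac{\tau}{16\sqrt2}.\tag{8}$$

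*Step 3: fields on the strip $\mathbb T\times(0,\tau)$.* Let

$$E^-=\{\varepsilon\tau<y<\gamma_0-\varepsilon\tau\},\qquad E^+=\{\gamma_0+\varepsilon\tau<y<\tau-\varepsilon\tau\}.$$

Each has area $(\frac12-2\varepsilon)\tau$. Let $\chi(y)$ be $0$ within distance $\tau/16$ of $\{0,\tau\}$, be $1$ at distance at least $\tau/8$, and be affine in between. Put

$$V=\Lambda\min\{y,\ \tau-y,\ (|y-\gamma_0|-\varepsilon\tau/2)_+\},$$

$$e_R(x)=\psi_R(b+c_R)-m_R-\psi_0(b)+m_0,\qquad\bar e_R=\int_0^1e_R,\qquad\kappa_R=\frac{\bar e_R}{|E^-|}.$$

Then $0\le V\le8H$, and $e_R\to0$ uniformly.

The function $\kappa_R(1_{E^-}-1_{E^+})-\chi'e_R$ vanishes outside $E^-\cup E^+$ and has integral zero on each of these sets. We apply Bogovskii's theorem [7, Theorem III.3.1]: on a bounded Lipschitz domain, the divergence has a bounded right inverse from mean-zero $L^3$ functions to $W_0^{1,3}$. Cut $E^\pm$ at $x=0$ and use $W^{1,3}\subset C^0$. This represents our function as $\operatorname{div}q_R$, where $q_R$ is continuous, vanishes outside $E^-\cup E^+$, and tends uniformly to $q_0=0$. Define

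$$p_R=(1-\chi)T_R+\chi P_R-(0,V)+q_R.$$

The point $(1-\chi)T_R+\chi P_R$ belongs to $Q_R$. Its height is at least $m_R-2H$, and its first coordinate is within $o(1)$ of $I$. On $E^\pm$ we have $V\ge\Lambda\varepsilon\tau/2$, which absorbs $q_R$. Thus $p_R\in Q_R$ by (7).

Moreover, $p_R=T_R$ on the boundary of the strip, $p_R=P_R$ on the graph of $\gamma_R$, and

$$|\operatorname{div}p_0|\le4\Lambda\le\ell/5,\qquad\operatorname{div}p_R-\operatorname{div}p_0=\kappa_R(1_{E^-}-1_{E^+}).\tag{9}$$

*Step 4: images.* Fix $R$ and write $\kappa=\kappa_R$. Fill $\Sigma$ with copies of the strip, numbered upwards by $j=0,\dots,\ell/\tau-1$. On copy $j$ put

$$u_0=\tfrac{5\ell}4+\tfrac{j\tau}2+|\kappa|\operatorname{sign}(y-\gamma_0),\qquad u_R=\tfrac{5\ell}4+\tfrac{j\tau}2+(|\kappa|-\kappa)\operatorname{sign}(y-\gamma_R).$$

Since $\kappa$ is small, all jumps are upwards. Undo the shear in each copy separately, acting on both points and vectors. This preserves areas, divergences, second components and the calibration condition.

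Outside $\Sigma$, extend the fields by $\bar p_0$ and $\bar p_R$, and the images by $F_\varphi+\operatorname{div}\bar p_0$ and $F_\varphi+\operatorname{div}\bar p_R$. These expressions do not involve $\varphi$ there. The normal components match across all horizontal interfaces. Lemma 1 gives $u_0=S_{R_0}F_\varphi$ and $u_R=S_RF_{\tilde\varphi}$, where

$$\varphi=u_0-\operatorname{div}p_0,\qquad\tilde\varphi=u_R-\operatorname{div}p_R\qquad\text{on }\Sigma.$$

By (9), $\varphi$ has values in $[\ell,2\ell]$, and $\tilde\varphi=\varphi$ on all copies of $E^\pm$. The rest of $\Sigma$ has area $4\varepsilon\ell$, and there $|\tilde\varphi-\varphi|\le3|\kappa|$. Nonexpansiveness gives

$$\Big|\int_\Sigma(S_RF_\varphi-u_R)\,k\Big|\le6\sqrt\varepsilon\,\ell|\kappa|.$$

*Step 5: the estimate.* On $E^\pm$ we have $u_R-u_0=-\kappa\operatorname{sign}(y-\gamma_0)$. Elsewhere in $\Sigma$, the two sides differ by at most $4|\kappa|$. The shear changes $k$ by at most $2\pi|\lambda|\tau$. Using (8), we obtain

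$$\Big|\int_\Sigma(S_RF_\varphi-S_{R_0}F_\varphi)\,k\Big|\ge\Big(\frac1{16\sqrt2}-16\varepsilon-6\sqrt\varepsilon-6\pi|\lambda|\tau\Big)\ell|\kappa|\ge\frac{\ell|\kappa|}{40}.$$

The last step holds for small $H_0$, because $\tau\le640H/\ell$. By (5), it follows that $|\bar e_R|\le\tau|\kappa|/2\le C'H|R-R_0|$, where $C'$ depends only on $L$ and $\ell$. Finally, by (7),

$$a(R,H)\ge\int_{I+c_R}(\psi_R-m_R+H)=a(R_0,H)+W\bar e_R.$$

The claim follows from (6). ∎

### 3.4 From Caps to Curvature

*Proof of Proposition 2* Lemma 3 bounds the lower Dini derivatives of the continuous function $\log a(\cdot,H)$, in both directions along any geodesic on which $W<W_0$. Hence $\log a(\cdot,H)$ is $C$-Lipschitz along such geodesics.

Choose $R_*$ with $m_{R_*}=r_+$. Comparison with the circumscribed disc gives $W(R_*,H)\le2\sqrt{2r_+H}$. Follow a shortest geodesic from $R_*$. As long as $W<W_0$, the Lipschitz bound and (6) give $W\le C_1\sqrt H$. For small $H$ this is less than $W_0/2$, so $W$ never reaches $W_0$. Thus, after decreasing $H_0$,

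$$|\log a(R,H)-\log a(R',H)|\le C_2|R-R'|\qquad\text{for all }R,R'\text{ and }H\le H_0.\tag{10}$$

Comparison with the inscribed disc at a rotation with $m_R=r_-$ supplies a lower bound. Altogether,

$$c_1\sqrt H\le W(R,H)\le C_1\sqrt H\qquad\text{for all }R\text{ and }H\le H_0.$$

Put $\nu=R^\top e_2$ and $v=R^\top e_1$. Then $h(\nu+sv)=\max_{z\in Q_R}(sz_1+z_2)$. For small $s>0$ consider

$$\Delta(s)=h(\nu+sv)+h(\nu-sv)-2h(\nu).$$

Testing with the endpoints of a base gives $\Delta(s)\ge c_1s\sqrt H-2H$. Taking $\sqrt H=c_1s/4$ gives $\Delta(s)\ge c_1^2s^2/8$.

For the upper bound, let $H\le2r_+s$ be the larger of the depths $m_R-z_2$ of maximizers for $\pm s$. Both maximizers lie in a cap of horizontal extent at most $W+|\lambda|H\le C_3\sqrt H$. Therefore $\Delta(s)\le C_3s\sqrt H-H\le C_3^2s^2/4$.

These bounds hold for all orthonormal pairs $(\nu,v)$. They persist when $h$ is averaged over rotations with a smooth weight. The averages are smooth and one-homogeneous, so their Hessians are uniformly bounded on the sphere and uniformly positive on $\nu^\perp$. In the limit, $h$ is locally $C^{1,1}$ away from $0$, with the same bounds wherever $\nabla h$ is differentiable.

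Let $\nu$ be such a point and put $\omega=D^2h(\nu)[v,v]>0$. Then $h(\nu+sv)=m_R+sz_*+\omega s^2/2+o(s^2)$ for some $z_*$. By Legendre transformation, the upper boundary of $Q_R$ over $z_*+t$ has height $m_R-t^2/(2\omega)+o(t^2)$. Hence

$$\lim_{H\to0}H^{-3/2}a(R,H)=\tfrac43\sqrt{2\omega}.$$

Let $\nu,\nu'$ be two unit vectors at which $\nabla h$ is differentiable. Choose a rotation $U$ with $U\nu=\nu'$ and $|U-\mathrm{Id}|=|\nu-\nu'|$. By (10) and the upper bound on $\omega$,

$$|D^2h(\nu')[Uv,Uv]-D^2h(\nu)[v,v]|\le C_4|\nu-\nu'|\qquad\text{for all unit }v\perp\nu.$$

Since $D^2h(\nu)\nu=0$, the Hessian is Lipschitz on a subset of the sphere of full measure. Thus $K$ is regular. ∎

## 4 Applications

### 4.1 Shapes

Ellipsoids are regular. Proposition 1 allows general matrix fields, so their axes may vary as well, within fixed positive bounds. No polytope is regular. Nor is a polytope with a ball added to it, or the unit ball of $\ell^q$ for $q\ne2$. Of the three shapes in [11], only the ellipsoid satisfies (iii) of Theorem 1.

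### 4.2 Rectangles Steered by the Structure Tensor

Theorem 1 chooses the law to suit the image. We now prescribe the law, namely the continuous version of the single-direction model of [11, Sect. 5.2.1].

Let $d=2$ and $\sigma,\rho>0$. Write $G_\sigma$ for the periodic Gaussian in one or two variables, and set

$$u_\sigma=G_\sigma*u,\qquad J=G_\rho*(\nabla u_\sigma\nabla u_\sigma^\top).$$

Let $\mathrm{coh}\ge0$ be the difference of the eigenvalues of $J$. Write the leading eigenvector as $(-\sin\vartheta,\cos\vartheta)$ with $|\vartheta|<\pi/2$. For $0<\alpha_*\le\beta$ and an edge indicator $g$, put

$$\theta=g(\mathrm{coh})\,\vartheta,\qquad\alpha=\beta-(\beta-\alpha_*)\,g(\mathrm{coh}),$$

$$r=(-\sin\theta,\cos\theta),\qquad t=(\cos\theta,\sin\theta),\qquad\mathcal D(u)=\{p:|r\cdot p|\le\alpha,\ |t\cdot p|\le\beta\}.$$

The angle $\vartheta$ is undefined where $\mathrm{coh}=0$ or the eigenvector is horizontal. Neither occurs for the images below.

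**Theorem 2** *Let $\sigma,\rho>0$ and $0<\alpha_*\le\beta$, and let $g:(0,\infty)\to(0,1]$ be of class $C^2$. There is $f\in L^\infty(\mathbb T^2)$ for which $u=S_{\mathcal D(u)}f$ has at least two solutions. For the indicators $\eta g$, $0<\eta\le1$, the images $f=f_\eta$ can be chosen with a common $L^\infty$ bound.*

*Proof* All images will be even in $y$. We construct them, and their fields, for $0<y<\frac12$ and then reflect. Let

$$\tau=\frac1{4N},\qquad\delta=\tau^{3/2},\qquad y_i=\frac18+i\tau\quad(i=0,\tfrac12,1,\dots,N).$$

Landau symbols refer to $N\to\infty$. Note that $\tau^2\ll\delta\ll\tau$. We call integer indices *straight* and the others *curved*.

*Step 1: two staircases.* Let $u_0(y)$ start at $0$ and jump by $\tau$ at each straight $y_i$, except that the first and last jumps are $\tau/2$. For $u_0$ we have $\theta=0$. As $N\to\infty$, $u_0$ tends to a continuous even ramp $U(y)$, and $J_{22}(u_0)$ tends to $j:=G_\rho*(U_\sigma')^2>0$.

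For an integer $n$ to be fixed, let

$$\zeta(x)=\operatorname{sign}(\sin2\pi nx)\,1_{\{|\sin2\pi nx|>1/2\}},\qquad b(x)=-\beta\max\{-1,\min\{1,2\sin2\pi nx\}\}.$$

Let $X$ be the set of families $c=(c_i)$, indexed by the curved $i$, of even $1/n$-periodic Lipschitz functions with mean zero and $|c_i'-\zeta|\le\frac14$. This set is nonempty, convex and compact in $C^0$. Put

$$u_c=\tau\sum_{i\text{ curved}}1_{\{y>y_i+\delta c_i(x)\}}.$$

When all $c_i$ are replaced by $0$, the difference $u_c-u_0$ has a $y$-primitive of size $O(\tau^2)$. Taylor expansion in $\delta$ therefore gives, in every $C^m$ norm and uniformly on $X$,

$$(u_c)_\sigma=(u_0)_\sigma-\delta\tau\sum_i(G_\sigma*c_i)(x)\,\Gamma(y,y_i)+O(\tau^2),\tag{11}$$

where $\Gamma(y,y')=G_\sigma(y-y')+G_\sigma(y+y')$. Thus $J_{11}=O(\delta^2)$, $J_{12}=O(\delta)$ and $\vartheta=-J_{12}/J_{22}+O(\delta^2)$. With $G=G_\sigma*G_\rho$, the angle belonging to $u_c$ is

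$$\theta_c(x,y)=\delta\tau\sum_i\mu(y,y_i)\,(G*c_i')(x)+o(\delta),\qquad\mu(\cdot,y')=\frac{g(j)}{j}\,G_\rho*\big(U_\sigma'\,\Gamma(\cdot,y')\big).\tag{12}$$

If an odd function is nonnegative and not identically zero on $(0,\frac12)$, then its Gaussian convolution is positive there. Apply this first to $U'$ and then to $U_\sigma'\Gamma(\cdot,y')$. It shows that $\mu$ has a positive minimum on $[\frac18,\frac38]^2$. Since $g\le1$, it also has an upper bound depending only on $\sigma$ and $\rho$.

*Step 2: self-consistent curves.* As $n\to\infty$, the functions $G*c_i'$ tend to $0$ uniformly. Moreover, $G*b$ divided by the $n$-th Fourier coefficient of $G$ equals a fixed negative multiple of $\sin2\pi nx$, up to an error that tends to $0$ uniformly. Finally,

$$\int_0^1c_i'\sin2\pi nx\,dx\ge\frac{\sqrt3}\pi-\frac1{2\pi}>0.$$

By (12), we can therefore fix $n$, depending only on $\sigma$ and $\rho$, such that for all large $N$, all $c\in X$ and all $y\in[\frac18,\frac38]$,

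$$|\tan\theta_c|\le\frac\delta4,\qquad\int_0^1\theta_c\,b\,dx\le-c_*\delta.\tag{13}$$

Here $c_*>0$ does not depend on $N$.

Map $c$ to the family of mean-zero primitives of $\zeta+\delta^{-1}\tan\theta_c(x,y_i+\delta c_i(x))$. These functions are odd and $1/n$-periodic in $x$. By (13), this is a continuous self-map of $X$. Schauder's theorem gives a fixed point $c$. Write $u_1=u_c$ and $\theta=\theta_c$. The jump curves $\gamma_i=y_i+\delta c_i$ satisfy

$$\gamma_i'=\tan\theta(x,\gamma_i)+\delta\zeta.\tag{14}$$

Let $\mathcal D_0,\mathcal D_1$ be the rectangles of $u_0,u_1$, with half-sides $\alpha_0,\alpha_1$. From now on $r,t$ belong to $u_1$. By (11), both $\theta$ and $\alpha_1-\alpha_0$ are $O(\delta)$ in $C^1$. Since the $c_i$ have mean zero, the $x$-mean of $\alpha_1-\alpha_0$ is $O(\tau^2)$.

*Step 3: separate calibrations.* Put $b_i=b$ for curved $i$ and $b_i=-b/2$ for straight $i$. With $\chi(s)=\min\{1,(2-|s|)_+\}$, let

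$$\chi_i=\chi(32(y-y_i)/\tau),\qquad\tilde\chi_i=\chi(16(y-y_i)/\tau),\qquad s=\sum_i\chi_ib_i.$$

Call $\{|y-y_i|\le\tau/16\}$ *zone $i$*. It supports $\chi_i$, and $\tilde\chi_i=1$ on it. Let $V$ be the minimum of $\tau$ and the vertical distance to the union of all jump curves of $u_0$ and $u_1$. Define

$$P_0=(s,\ \alpha_0-V)\in\mathcal D_0,\qquad P_1=s\,t+(\alpha_1-V)\,r\in\mathcal D_1.$$

The field $P_0$ satisfies the condition of Lemma 1 on the straight lines. By (14), $(-\gamma_i',1)\cdot t=-\delta\zeta\cos\theta$. Also $b=-\beta\zeta$ wherever $\zeta\ne0$. Hence $P_1$ satisfies the condition on the curves $\gamma_i$.

*Step 4: a connecting field.* Between two consecutive straight lines $y_{i\pm1/2}$, put

$$Z^0=\Big(-\delta\int_0^xc_i,\ \int_{y_{i-1/2}}^y(u_1-u_0+\delta c_i)\,dy'\Big),$$

and put $Z^0=0$ elsewhere. Its second component vanishes on the straight lines, so $\operatorname{div}Z^0=u_1-u_0$. Its two components are $O(\delta)$ and $O(\tau^2)$.

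Next let

$$e_i(x)=\theta(x,y_i)\,b_i(x)+(\alpha_1-\alpha_0)(x,y_i),$$

with mean $\bar e_i$. By (13), for large $N$,

$$\bar e_i\le-c_*\delta/4\quad\text{for curved }i,\qquad\bar e_i\ge c_*\delta/4\quad\text{for straight }i.\tag{15}$$

Set

$$\Psi=\sum_i\tilde\chi_i\Big(\int_0^x(e_i-\bar e_i)-\tau b_i(x)(y-y_i)\Big),\qquad Z=Z^0+(-\partial_y\Psi,\ \partial_x\Psi).$$

Then $\operatorname{div}Z=u_1-u_0$, and $Z=(O(\tau^{1/2}),O(\delta))$ everywhere. In zone $i$,

$$Z=\big(\tau b_i+O(\delta),\ e_i-\bar e_i+O(\tau^2)\big).$$

*Step 5: feasibility.* Wherever $\chi_i<1$ in zone $i$, and everywhere outside the zones, we have $V\ge\tau/64$. This dominates all terms of size $O(\delta)$.

In a curved zone, the first component of $P_1-Z$ is $(\chi_i-\tau)b+O(\delta)$. Its modulus is at most $(1-\tau)\beta+O(\delta)\le\beta$. The second component is

$$\alpha_0-V+\bar e_i-(1-\chi_i)\theta b_i+O(\tau^2).$$

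This lies in $[0,\alpha_0]$, by (15) where $\chi_i=1$ and by the bound on $V$ elsewhere. Hence $P_1-Z\in\mathcal D_0$.

In a straight zone, $|t\cdot(P_0+Z)|\le\beta/2+O(\tau)$, and

$$r\cdot(P_0+Z)=\alpha_1-V-\bar e_i+(1-\chi_i)\theta b_i+O(\tau^2).$$

The same reasoning gives $P_0+Z\in\mathcal D_1$. Outside the zones $s=0$, and both inclusions hold by the bounds on $V$ and $Z$.

Let $\lambda=\sum_{i\text{ curved}}\tilde\chi_i$ and $w=\min\{1,16y,8-16y\}$. Define

$$p_0=w\big(\lambda(P_1-Z)+(1-\lambda)P_0\big),\qquad p_1=w\big(\lambda P_1+(1-\lambda)(P_0+Z)\big).$$

By convexity, $p_0\in\mathcal D_0$ and $p_1\in\mathcal D_1$. Both fields vanish at $y=0$ and $y=\frac12$, so they can be reflected. They agree with $P_0$ and $P_1$ near the respective jump curves. Since $w=1$ on the support of $Z$, we have $p_1-p_0=Z$. Thus

$$f:=u_0-\operatorname{div}p_0=u_1-\operatorname{div}p_1.$$

By Lemma 1, the distinct images $u_0$ and $u_1$ both solve the QVI for $f$.

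Finally, $\operatorname{div}(\lambda(P_1-P_0-Z))=O(\delta/\tau)$. Hence, for large $N$,

$$\|f\|_\infty\le2+(4\pi n+16)\beta+\|\partial_y\alpha_0\|_\infty.$$

As $N\to\infty$, the last term tends to $(\beta-\alpha_*)\|(g\circ j)'\|_\infty$. Replacing $g$ by $\eta g$ decreases this limit and does not change $n$. ∎

### 4.3 A Discrete Example

Consider the grid $\{0,1,2\}^2$ with forward differences $D_x,D_y$, which are set to zero where they would leave the grid.

**Proposition 3** *For every $0<\varepsilon<1$ there are data, bounded uniformly in $\varepsilon$, and local constraint sets such that the discrete QVI has a continuum of solutions. The sets are rotations of $[-1,1]^2$, with angles that are $O(\varepsilon)$-Lipschitz in $u$.*

*Proof* Rotate only the squares at the pixels $(1,0)$ and $(0,1)$. Their contributions to the regularizer are, respectively,

$$|\cos\theta_1D_yu-\sin\theta_1D_xu|+|\sin\theta_1D_yu+\cos\theta_1D_xu|,$$

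$$|\cos\theta_2D_xu-\sin\theta_2D_yu|+|\sin\theta_2D_xu+\cos\theta_2D_yu|.$$

Take $\tan\theta_1=\varepsilon$ and $\tan\theta_2=\varepsilon(1+s)$. The regularizer has the form $\sum_j|a_j(s)\cdot u|$, where zero functionals are omitted. Let $\mathcal A$ index the first functional in each displayed line and the two differences at $(0,0)$. These four are linearly independent. On their common kernel $V_s$,

$$X:=u_{20}-u_{10}=(1+s)\,Y,\qquad\text{where }Y:=u_{02}-u_{01}.$$

Let $u^0$ have the values $u_{00}=u_{10}=u_{01}=0$, $u_{11}=\varepsilon$, $u_{20}=u_{02}=1$, $u_{21}=u_{12}=2$ and $u_{22}=3$. Then $u^0\in V_0$, and $a_j(0)\cdot u^0>0$ for $j\notin\mathcal A$. Put $f=u^0+\sum_{j\notin\mathcal A}a_j(0)$ and decompose orthogonally:

$$f-\sum_{j\notin\mathcal A}a_j(s)=u^s+\sum_{j\in\mathcal A}\lambda_j(s)\,a_j(s),\qquad u^s\in V_s.$$

By continuity, for small $|s|$ we have $|\lambda_j(s)|<1$, and $a_j(s)\cdot u^s>0$ for $j\notin\mathcal A$. So $u^s$ is the minimizer for the parameter $s$.

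Now use the law $\tan\theta_2=\varepsilon X/Y$, with $X$ and $Y$ truncated to $[\frac12,2]$. Since $X/Y=1+s$ at $u^s$, the $u^s$ are distinct solutions of the QVI. ∎

*Remark 1* In this example the condition number is fixed. The projections of points in any fixed bounded set have variation rate $O(\varepsilon)$. The uniqueness criterion of [11, Theorem 2] therefore fails when its Lipschitz hypothesis is required only on bounded sets, which is the form verified in [11, Sect. 5.3]. The theorem of [14] is not affected, since it assumes strong monotonicity on the whole space.

## 5 Conclusion

For a rotating symmetric constraint body in the periodic setting, weak adaptivity ensures uniqueness for all bounded images precisely when the boundary is $C^{2,1}$ with positive curvature. In that case the fixed point iteration is a contraction for small rates. For rectangles, non-uniqueness already occurs with structure tensor steering. We have not treated other boundary conditions, restricted classes of data, or the specific double-orientation law of [11, 18].

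## A Appendix: Proof of Proposition 1

The argument uses the $L^2$ identity behind second-order estimates for quasilinear equations [1, 6]. The $x$-dependence is handled by the geodesic spray, as in the Bochner formula of Ohta and Sturm [15]. We give the details because the constants may involve only three derivatives of $h$.

Average $h$ over rotations close to the identity, and mollify $A$ and $\tilde A$. This preserves the relevant bounds up to a fixed factor. By (2), it suffices to treat smooth $h,A,\tilde A$. Constants below depend only on $d$, $B$, $r_-$, the $C^3$ norm of $h$ on the sphere, and the lower bound for $D^2h$.

**Regularization.** For $0<\varepsilon\le1$ put

$$\phi(x,\xi)=h(A(x)^\top\xi),\qquad\omega(t)=\sqrt{t^2+\varepsilon^2}+\tfrac\varepsilon2t^2,\qquad F=\omega(\phi).$$

Let $u=u_\varepsilon$ minimize $\int F(x,\nabla u)+\frac12\|u-f\|^2$ over $H^1$. The map $F_\xi$ is Lipschitz and strongly monotone in $\xi$, so difference quotients give $u\in H^2$. Thus $z=F_\xi(x,\nabla u)\in H^1$ and $\operatorname{div}z=u-f$. Comparison of the energy with that of $0$ yields

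$$\|\operatorname{div}z\|\le\|f\|,\qquad\varepsilon\|\nabla u\|^2\le C\|f\|^2,\qquad\|z\|\le C(1+\|f\|).\tag{16}$$

Pointwise computations below take place a.e. on $\{\nabla u\ne0\}$. On its complement, $z$ and $Dz$ vanish a.e.

**A second-order estimate.** Let $E=\phi^2/2$, and let $L(x,z)$ be its Legendre transform. Define

$$Y=L_{zz}^{-1}(L_{zx}z-L_x),\qquad\Gamma=\tfrac12Y_z,\qquad N=L_{zx}-L_{zz}\Gamma,$$

where $(L_{zx})_{ij}=L_{z_ix_j}$. In $z$, the field $Y$ is homogeneous of degree two, and $\Gamma$ and $N$ are homogeneous of degree one. We have

$$|\Gamma|+|N|\le C|z|,\qquad|Y_x|\le C|z|^2.$$

These bounds use three derivatives of $h$ and two of $A$.

Differentiating $L_{zz}Y=L_{zx}z-L_x$ in $z$ shows that $2L_{zz}\Gamma$ equals $L_{zx}-L_{zx}^\top$ plus a symmetric matrix. Hence $N$ is symmetric. Euler's identity $\Gamma z=Y$ gives $Nz=L_x$.

Write $F=\Theta(E)$ and introduce the symmetric matrix

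$$T=D^2u-N(x,E_\xi(x,\nabla u)).$$

Since $L_x(x,E_\xi)=-E_x$, we have $\nabla[E(x,\nabla u)]=TE_\xi$. Differentiating $L_z(x,z)=\Theta'(E)\nabla u$ gives

$$L_{zz}(Dz+\Gamma)=\Theta'T+\Theta''\,\nabla u\,E_\xi^\top T.$$

Now $L_{zz}^{-1}=E_{\xi\xi}$ and $E_{\xi\xi}\nabla u=E_\xi$. Therefore $Dz+\Gamma=F_{\xi\xi}T$, and

$$\mathcal Q^2:=\operatorname{tr}\big((Dz+\Gamma)^2\big)=\big|F_{\xi\xi}^{1/2}TF_{\xi\xi}^{1/2}\big|_{\mathrm{HS}}^2.$$

On the other hand,

$$\mathcal Q^2=\operatorname{tr}\big((Dz)^2\big)+\operatorname{div}[Y(x,z)]-\operatorname{tr}Y_x+\operatorname{tr}(\Gamma^2).$$

On the torus, $\int\operatorname{tr}((Dz)^2)=\int(\operatorname{div}z)^2$. The divergence of the $W^{1,1}$ field $Y(x,z)$ has integral zero. By (16),

$$\|\mathcal Q\|\le C(1+\|f\|).\tag{17}$$

**Perturbation.** Define $\tilde F$ from $\tilde A$, and put $e=\|A-\tilde A\|_{C^1}$. The function $\omega$ satisfies

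$$0<t\omega''\le\omega',\qquad t|\omega'''|\le3\omega''.$$

Let $t=|\xi|$, and let $v_\perp$ be the component of $v$ orthogonal to $\xi$. Then

$$F_{\xi\xi}[v,v]=\omega''(\phi)(\phi_\xi\cdot v)^2+\omega'(\phi)\,\phi_{\xi\xi}[v_\perp,v_\perp].$$

Since $|v|\le C(|\phi_\xi\cdot v|+|v_\perp|)$ and $K$ is regular, this is comparable with $\omega''(t)|v|^2+\omega'(t)|v_\perp|^2/t$.

Replacing $A$ by $\tilde A$ changes the first term of $F_{\xi\xi}[v,v]$ by at most $Ce\,\omega''(t)|v|^2$. It changes the second by at most $Ce\,\omega'(t)|v_\perp|^2/t$. Thus

$$-Ce\,F_{\xi\xi}\le\tilde F_{\xi\xi}-F_{\xi\xi}\le Ce\,F_{\xi\xi}.$$

The bounds $|D^j(\omega\circ h)(\xi)|\le C\omega'(t)t^{1-j}$ for $j=1,2,3$ also give

$$t|\tilde F_{\xi\xi}-F_{\xi\xi}|+|\tilde F_{\xi x}-F_{\xi x}|\le Ce\,\omega'(t).$$

Put $\tilde z=\tilde F_\xi(x,\nabla u)$, with the same $u$. Since $|D^2u-T|\le C|\nabla u|$ and $\omega'(|\nabla u|)\le C|z|$, we obtain

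$$|\operatorname{div}(\tilde z-z)|=\big|\operatorname{tr}\big((\tilde F_{\xi\xi}-F_{\xi\xi})D^2u+\tilde F_{\xi x}-F_{\xi x}\big)\big|\le Ce\,(\mathcal Q+|z|).$$

The function $u$ is the exact minimizer for $\tilde F$ with data $f-\operatorname{div}(\tilde z-z)$. Let $\tilde u_\varepsilon$ be the minimizer for $\tilde F$ with data $f$. Nonexpansiveness, (16) and (17) give

$$\|u_\varepsilon-\tilde u_\varepsilon\|\le Ce\,(1+\|f\|).\tag{18}$$

**The limit.** Along a sequence $\varepsilon\to0$, we have weak $L^2$ limits $u_\varepsilon\rightharpoonup\bar u$ and $z\rightharpoonup p$. The field $z-\varepsilon\phi\phi_\xi$ has values in $AK$, and $\varepsilon\phi\phi_\xi\to0$ in $L^2$ by (16). Hence $p$ is admissible and $\bar u=f+\operatorname{div}p$.

For admissible $q$, the inequality $t\le t\omega'(t)+\varepsilon$ gives

$$-\langle u_\varepsilon,\operatorname{div}q\rangle\le\int\phi(x,\nabla u_\varepsilon)\le\langle u_\varepsilon,f-u_\varepsilon\rangle+\varepsilon.$$

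Weak lower semicontinuity of the norm yields (1), so $\bar u=S_Af$. Likewise $\tilde u_\varepsilon\rightharpoonup S_{\tilde A}f$, and (18) passes to the limit. ∎
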